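\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Pareto capacity of order five is 61}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A real number $\lambda$ is a Pareto eigenvalue of $A\in\R^{n\times n}$ when the system
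$$
0\leq x\perp Ax-\lambda x\geq0
$$
has a nonzero solution. The largest possible number $c_n$ of such values is known for $n\leq4$, the last case being Adly's theorem $c_4=23$. We prove that $c_5=61$. For the lower bound, we couple two matrices of order $4$ that differ by a matrix of rank one. For the upper bound, we compute the sign of the fixed point index of each Pareto eigenvector. For a generic matrix, this expresses the number of Pareto eigenvalues as $(n-1)2^{n-1}+1$ minus twice a nonnegative defect, and we show that every set of four indices carries a defect. A perturbation argument then gives an upper bound for all real matrices of every order, which is exact for each $n\leq5$. All computations can be checked by hand.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $A\in\R^{n\times n}$. Its Pareto spectrum $\Pi(A)$ consists of the real numbers $\lambda$ for which some $x\in\R^n\setminus\{0\}$ satisfies
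$$
x\geq0,
\qquad
Ax-\lambda x\geq0,
\qquad
\langle x,Ax-\lambda x\rangle=0.
$$
This set is finite, and the number
$$
c_n:=\max_{A\in\R^{n\times n}}|\Pi(A)|
$$
is called the Pareto capacity of order $n$.

By a criterion of Seeger \cite[Theorem~4.1]{Seeger1999}, the Pareto eigenvalues are those eigenvalues of principal submatrices whose eigenvectors pass a sign test. Hence $c_n\leq n2^{n-1}$, and refinements of this count are given in \cite{Seeger1999,BaillonSeeger2021}. In the other direction, Seeger and Vicente-P\'erez \cite{SeegerVicente2011} showed that $c_n\geq3(2^{n-1}-1)$.

Four values of the capacity have been determined so far:
$$
c_1=1,
\qquad
c_2=3,
\qquad
c_3=9,
\qquad
c_4=23.
$$
The third is due to Baillon and Seeger \cite{BaillonSeeger2021}, and the support profiles of the extremal matrices of order three are described in \cite{Adly3}. The fourth is the main theorem of Adly \cite{Adly4}. It is attained by a matrix of Qi, published in \cite[Table~2]{AdlySeeger2011}. In order five, the largest Pareto spectrum that we know from the literature has $57$ elements; see \cite{SeegerVicente2011,AdlyRammal2013}.

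We determine the capacity in this next order.

\begin{theorem}
\label{thm:main}
No real matrix of order $5$ has more than $61$ distinct Pareto eigenvalues, and some matrix has exactly $61$. That is,
$$
c_5=61.
$$
\end{theorem}

The upper bound is one case of an inequality that holds in all orders.

\begin{theorem}
\label{thm:general}
Let $n\geq1$ and put $\tau_n:=\lceil n(n-3)/6\rceil$. Then
$$
c_n\leq(n-1)2^{n-1}+1-\tau_n-\min\{\tau_n,2\}.
$$
\end{theorem}

For $n=1,\ldots,5$, the right-hand side equals $1,3,9,23,61$. Theorem~\ref{thm:general} is therefore sharp in each of these orders, and it contains the upper bound of \cite{Adly4}.

The closest earlier work is \cite{Adly4}, from which we take the following framework. The positive-part equation of Adly and Rammal \cite{AdlyRammal2013} turns Pareto eigenvectors into fixed points of a map of the simplex. The Lefschetz--Hopf formula applies to this map, and degenerate matrices are treated by regularization and continuation of the index. In \cite{Adly4}, the index formula is used modulo $2$, and the remaining case in order four is excluded through a classification of support profiles. We keep the signs of the indices, as is customary in the degree theory of linear complementarity problems \cite[Chapter~6]{CottlePangStone1992}, and we need no classification. Regular Pareto eigenvalues were introduced by Baillon and Seeger \cite{BaillonSeeger2020}, and principally simple matrices by Kielstra \cite{Kielstra2023}.

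The proof has three parts. First, we construct two matrices of order $4$, each with $23$ regular productions, whose difference has rank one. A hyperplane separates $22$ eigenvectors of the first from $23$ eigenvectors of the second. Adding one index retains both families and creates $16$ more productions, for a total of $61$.

Second, we show that a principally simple matrix satisfies
$$
|\Pi(A)|=(n-1)2^{n-1}+1-2\delta(A),
$$
where $\delta(A)$ counts the missing productions of index $-1$. A trace argument in order three forces such a missing production inside every set of four indices. Third, we pass to arbitrary matrices by showing that every Pareto eigenvalue destroyed by a perturbation contributes to the defect of the perturbed matrix.

Section~\ref{sec:supports} fixes the terminology, and Section~\ref{sec:example} contains the construction. The defect formula is proved in Section~\ref{sec:index}, and the defect is bounded from below in Section~\ref{sec:local}. Section~\ref{sec:nonregular} treats arbitrary matrices. The two theorems are deduced in Section~\ref{sec:proof-main}.

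\section{Productions and their stability}
\label{sec:supports}

A support is a nonempty set $J\subseteq\{1,\ldots,n\}$, with complement $J^{\mathrm c}$. We abbreviate $\{1,2,4\}$ to $124$, and similarly for other supports. The submatrix of $A$ with rows in $I$ and columns in $J$ is $A_{I,J}$, and
$$
A_J:=A_{J,J},
\qquad
\chi_J^A(\mu):=\det(\mu\Id-A_J).
$$
Inequalities between vectors hold coordinate by coordinate. A vector indexed by $J$ is identified with its extension by zero to $\R^n$.

\subsection{Regular productions}

We use the vocabulary of \cite[Section~2]{Adly4}.

\begin{definition}
A support $J$ produces $\lambda$ through $x\in\R^J$ if
$$
A_Jx=\lambda x,
\qquad
x_i>0\quad(i\in J),
\qquad
A_{J^{\mathrm c},J}x\geq0.
$$
The pair $(J,\lambda)$ is then a production, and $A_{J^{\mathrm c},J}x$ is its slack. The production is regular if $\lambda$ is a simple root of $\chi_J^A$ and all coordinates of the slack are positive.

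The matrix $A$ is principally simple if the real roots of each $\chi_J^A$ are simple, and no real number is a root for two different supports.
\end{definition}

The facts below are proved in \cite[Section~2]{Adly4}; the first is Seeger's criterion.

\begin{proposition}
\label{prop:basic}
\begin{enumerate}[label=\textup{(\roman*)}]
\item A number belongs to $\Pi(A)$ if and only if some support produces it.
\item The principally simple matrices are dense in $\R^{n\times n}$. For such a matrix, all productions are regular, and different productions have different values.
\item A regular production persists, on the same support, under small perturbations of the matrix. Its value and its normalized vector vary continuously.
\end{enumerate}
\end{proposition}

Regular productions are also preserved by multiplying $A$ by a positive scalar, which scales the values, and by replacing $A$ with $DAD^{-1}$, where $D$ is positive diagonal. In the latter case $x$ becomes $Dx$.

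For lower bounds, it is enough to count productions, whether or not their values are distinct.

\begin{corollary}
\label{cor:count}
If $A$ has $m$ regular productions, then there are principally simple matrices arbitrarily close to $A$ with at least $m$ Pareto eigenvalues.
\end{corollary}

\begin{proof}
The $m$ productions persist near $A$ and remain different. At a nearby principally simple matrix, their values are distinct.
\end{proof}

\subsection{Limits of pencils}

The construction uses the following standard form of the continuity of simple eigenvalues.

\begin{lemma}
\label{lem:pencil}
Let $T_t(\mu)$ be real square matrices, affine in $\mu$, whose coefficients converge to those of $T(\mu)$ as $t\to\infty$. Let $\lambda\in\R$ be a simple zero of $\det T$, and let $z\neq0$ be a real vector in $\ker T(\lambda)$. For large $t$, the polynomial $\det T_t$ has a simple real zero $\lambda_t$, and there is a real vector $z_t\in\ker T_t(\lambda_t)$, such that $\lambda_t\to\lambda$ and $z_t\to z$.
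\end{lemma}

\begin{proof}
By Hurwitz's theorem, any sufficiently small disc centred at $\lambda$ eventually contains exactly one zero $\lambda_t$ of $\det T_t$, counted with multiplicity. This zero is real by symmetry. Since $(\det T)'(\lambda)\neq0$, the adjugate of $T(\lambda)$ has a nonzero column, which spans $\ker T(\lambda)$. Take for $z_t$ a fixed multiple of the same column of the adjugate of $T_t(\lambda_t)$.
\end{proof}

\section{The sharp example in order five}
\label{sec:example}

Consider the data
\begin{equation}
\label{eq:data}
B:=
\begin{pmatrix}
1000&-1000&1000&-1000\\
319&-200&200&-200\\
15&5&5&-5\\
1&0&1&0
\end{pmatrix},
\qquad
s:=
\begin{pmatrix}
10\\21\\1\\20
\end{pmatrix},
\qquad
h:=
\begin{pmatrix}
-1\\1\\-1\\11
\end{pmatrix}.
\end{equation}
For $t>0$, put
$$
D_t:=\diag(1,1,t,1),
\qquad
B_t:=D_tBD_t^{-1},
\qquad
C_t:=B_t+20t\,sh^\top.
$$
This section proves the following statement.

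\begin{theorem}
\label{thm:example}
For every sufficiently large $t$, and every $\theta$ sufficiently large in terms of $t$, the matrix
$$
A(t,\theta):=
\begin{pmatrix}
C_t&20t\,s\\
\theta h^\top&\theta
\end{pmatrix}
\in\R^{5\times5}
$$
has at least $61$ regular productions.
\end{theorem}

\subsection{Coupling two matrices}

One additional index can combine the spectra of two matrices that differ by a matrix of rank one.

\begin{lemma}
\label{lem:coupling}
Let $P\in\R^{n\times n}$, let $g,f\in\R^n$ with $g>0$, and put $Q:=P+gf^\top$. Suppose that $P$ has $k$ regular productions whose vectors satisfy $f^\top x<0$, and that $Q$ has $l$ regular productions whose vectors satisfy $f^\top x>0$. For large $\theta$, the matrix
$$
A_\theta:=
\begin{pmatrix}
Q&g\\
\theta f^\top&\theta
\end{pmatrix}
$$
has at least $2^n+k+l$ regular productions.
\end{lemma}

\begin{proof}
Each of the $l$ productions of $Q$ is a regular production of $A_\theta$, because the slack in the new row is $\theta f^\top x>0$. All further productions will have $n+1$ in their support.

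With $E:=\diag(1,\ldots,1,\theta)$, we have
$$
\theta^{-1}E^{-1}A_\theta E
=
\begin{pmatrix}
Q/\theta&g\\
f^\top/\theta&1
\end{pmatrix}
\longrightarrow
\begin{pmatrix}
0&g\\
0&1
\end{pmatrix}.
$$
For the limit matrix, each of the $2^n$ supports $J\cup\{n+1\}$, with $J\subseteq\{1,\ldots,n\}$ possibly empty, regularly produces $1$. The vector is $(g_J,1)$ and the slack is $g_{J^{\mathrm c}}$. Proposition~\ref{prop:basic}(iii) gives $2^n$ regular productions of $A_\theta$, with values tending to $+\infty$.

Finally, let $(J,\lambda)$ be one of the $k$ productions of $P$, with vector $x$. Divide the last row of $\mu\Id-(A_\theta)_{J\cup\{n+1\}}$ by $\theta$. The resulting pencil tends to
$$
T(\mu)=
\begin{pmatrix}
\mu\Id-Q_J&-g_J\\
-f_J^\top&-1
\end{pmatrix},
\qquad
\det T(\mu)=-\chi_J^P(\mu).
$$
The kernel of $T(\lambda)$ contains the positive vector $(x,-f^\top x)$. The slack of this vector is
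$$
Q_{J^{\mathrm c},J}x-g_{J^{\mathrm c}}f^\top x=P_{J^{\mathrm c},J}x>0.
$$
By Lemma~\ref{lem:pencil}, the support $J\cup\{n+1\}$ regularly produces a value tending to $\lambda$. These $k$ productions are different from one another, and from the preceding ones, when $\theta$ is large.
\end{proof}

\subsection{The first matrix}

The matrix $B$ is designed so that its positive principal eigenvalues pass the sign test automatically.

\begin{proposition}
\label{prop:first}
For large $t$, the matrix $B_t$ has $22$ regular productions whose vectors satisfy $h^\top x<0$.
\end{proposition}

\begin{proof}
Write $B=N+\beta\sigma^\top$, where
$$
N=
\begin{pmatrix}
0&0&0&0\\
119&0&0&0\\
10&10&0&0\\
1&0&1&0
\end{pmatrix},
\qquad
\beta=
\begin{pmatrix}
1000\\200\\5\\0
\end{pmatrix},
\qquad
\sigma=
\begin{pmatrix}
1\\-1\\1\\-1
\end{pmatrix}.
$$
Let $J$ contain $1$ or $3$, let $\lambda>0$ be a root of $\chi_J^B$, and put
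$$
x:=(\lambda\Id-N_J)^{-1}\beta_J=\sum_{k=0}^3\lambda^{-k-1}N_J^k\beta_J\geq0.
$$
The identity $\chi_J^B(\lambda)=\lambda^{|J|}(1-\sigma^\top x)$ gives $\sigma^\top x=1$. Thus $Bx=Nx+\beta$, and this vector agrees with $\lambda x$ on $J$. Its first three coordinates are positive because those of $\beta$ are. Hence $x_1+x_3>0$, and this sum is the fourth coordinate. Therefore $J$ produces $\lambda$ with positive slack.

Table~\ref{tab:B} exhibits $23$ such roots. They are simple, because the polynomials for $13$, $23$, $134$, and $234$ also have a negative root, and the polynomial for $124$ vanishes at $0$. We obtain $23$ regular productions of $B_t$, with vectors $D_tx$.

If $3\in J$, then $h^\top D_tx=-x_1+x_2-tx_3+11x_4$ is negative for large $t$. If $3\notin J$, then
$$
h^\top D_tx=10x_4-\sigma^\top x=10x_4-1,
$$
where $x_4=1000/\lambda^2$ if $4\in J$, and $x_4=0$ otherwise. This is negative unless $4\in J$ and $\lambda\leq100$. The only exception is thus the smaller root for $J=14$.
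\end{proof}

\begin{table}[ht]
\centering
\small
\caption{Positive principal eigenvalues of $B$.}
\label{tab:B}
\begin{tabular}{clcc}
\toprule
$J$ & $\chi_J^B(\mu)$ & Signs at $0,2,100,400,\infty$ & Positive roots\\
\midrule
$1$ & $\mu-1000$ & $-,-,-,-,+$ & $1$\\
$3$ & $\mu-5$ & $-,-,+,+,+$ & $1$\\
$12$ & $\mu^2-800\mu+119000$ & $+,+,+,-,+$ & $2$\\
$13$ & $\mu^2-1005\mu-10000$ & $-,-,-,-,+$ & $1$\\
$14$ & $\mu^2-1000\mu+1000$ & $+,-,-,-,+$ & $2$\\
$23$ & $\mu^2+195\mu-2000$ & $-,-,+,+,+$ & $1$\\
$34$ & $\mu^2-5\mu+5$ & $+,-,+,+,+$ & $2$\\
$123$ & $\mu^3-805\mu^2+107000\mu-1190000$ & $-,-,+,-,+$ & $3$\\
$124$ & $\mu(\mu-200)(\mu-600)$ & $0,+,+,-,+$ & $2$\\
$134$ & $\mu^3-1005\mu^2-8995\mu+10000$ & $+,-,-,-,+$ & $2$\\
$234$ & $\mu^3+195\mu^2-1995\mu+2000$ & $+,-,+,+,+$ & $2$\\
$1234$ & $\mu^4-805\mu^3+108005\mu^2-1178000\mu+1190000$ & $+,-,+,-,+$ & $4$\\
\bottomrule
\end{tabular}
\end{table}

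\subsection{The second matrix}

Let $e_3$ be the third coordinate vector, and let
$$
v:=(15,5,0,-5)^\top
$$
be the off-diagonal part of the third row of $B$. We first find the productions of $C_t$ whose values grow like $t$.

\begin{lemma}
\label{lem:large}
For large $t$, the matrix $C_t$ has $17$ regular productions whose vectors satisfy $h^\top x>0$ and whose values tend to $+\infty$.
\end{lemma}

\begin{proof}
The matrix $C_t/t$ converges to
$$
L:=e_3v^\top+20\,sh^\top.
$$
By Proposition~\ref{prop:basic}(iii), it suffices to find $17$ regular productions of $L$ with $\lambda>0$ and $h^\top x>0$. We use six subsets $K$ of $\{1,2,4\}$, with the numbers $\alpha:=h^\top s_K$ and $\omega:=v^\top s_K$:
$$
\begin{array}{c|rrrrrr}
K&2&4&12&14&24&124\\
\hline
\alpha&21&220&11&210&241&231\\
\omega&105&-100&255&50&5&155
\end{array}
$$

For $x=s_K$, we have $Lx=\omega e_3+20\alpha s$. This vector is positive, and it agrees with $20\alpha x$ on $K$. Since $L_K$ has rank one, the eigenvalue $20\alpha$ is simple. This gives six regular productions, with $h^\top x=\alpha>0$.

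For $J=K\cup\{3\}$, take $x=s_K+\xi e_3$. Then
$$
h^\top x=\alpha-\xi,
\qquad
Lx=\omega e_3+20(\alpha-\xi)s.
$$
Thus $x$ is an eigenvector of $L_J$ for $\lambda=20(\alpha-\xi)$ whenever
\begin{equation}
\label{eq:xi}
20(\alpha-\xi)(\xi-1)=\omega.
\end{equation}
If $0<\xi<\alpha$, then $\lambda$, $h^\top x$, the vector $x_J$, and the slack $\lambda s_{J^{\mathrm c}}$ are all positive. For $K\neq4$, we have $0<\omega<5(\alpha-1)^2$, so \eqref{eq:xi} has two solutions in $(1,\alpha)$. For $K=4$, it has one solution in $(0,1)$ and another in $(\alpha,\infty)$. In every case, $L_J$ has two distinct nonzero eigenvalues and rank at most two, so these eigenvalues are simple. We obtain $5\cdot2+1=11$ further regular productions.
\end{proof}

The bounded values of $C_t$ converge to zeros of rational functions, as in the root-locus method of control theory. For $K\subseteq\{1,2,4\}$, put
$$
y_K(\mu):=(\mu\Id-B_K)^{-1}s_K.
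$$
Call $\lambda\in\R$ admissible for $K$ if $\chi_K^B(\lambda)\neq0$ and $y=y_K(\lambda)$ satisfies
$$
y_i>0\quad(i\in K),
\qquad
(By+s)_i>0\quad(i\in\{1,2,4\}\setminus K).
$$

\begin{lemma}
\label{lem:zeros}
Let $\lambda$ be admissible for $K$, and put $y:=y_K(\lambda)$. Suppose that one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\lambda$ is a simple zero of $h^\top y_K$, $v^\top y>0$, and $J=K$;
\item $\lambda$ is a simple zero of $v^\top y_K$, $h^\top y>0$, and $J=K\cup\{3\}$.
\end{enumerate}
Then, for large $t$, the support $J$ regularly produces for $C_t$ a value $\lambda_t\to\lambda$, through a vector with $h^\top x>0$.
\end{lemma}

\begin{proof}
In case (a), we have $(B_t)_K=B_K$, and therefore
$$
\chi_K^{C_t}(\mu)=\chi_K^B(\mu)\bigl(1-20t\,h^\top y_K(\mu)\bigr).
$$
For large $t$, the equation $h^\top y_K(\mu)=1/(20t)$ has a simple real solution $\lambda_t\to\lambda$. The vector $x:=y_K(\lambda_t)$ satisfies $C_tx=B_tx+s$, which agrees with $\lambda_tx$ on $K$. The slack in row $3$ is $t\,v^\top x+1>0$. The other slacks tend to $(By+s)_i>0$.

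In case (b), introduce $\eta:=20t\,h^\top x$. The equation $(C_t)_Jx=\mu x$ becomes $T_t(\mu)(x_K,x_3,\eta)=0$, where
$$
T_t(\mu):=
\begin{pmatrix}
\mu\Id-B_K&-t^{-1}B_{K,3}&-s_K\\
-v_K^\top&(\mu-5)/t&-1/t\\
-h_K^\top&1&1/(20t)
\end{pmatrix},
\qquad
\det T_t=\frac{\chi_J^{C_t}}{20t^2}.
$$
As $t\to\infty$, this pencil tends to
$$
T(\mu)=
\begin{pmatrix}
\mu\Id-B_K&0&-s_K\\
-v_K^\top&0&0\\
-h_K^\top&1&0
\end{pmatrix},
\qquad
\det T=\chi_K^B\cdot v^\top y_K.
$$
The kernel of $T(\lambda)$ contains the positive vector $(y,h^\top y,1)$. Lemma~\ref{lem:pencil} gives a simple eigenvalue $\lambda_t\to\lambda$ of $(C_t)_J$ with a positive eigenvector $x$ and with $\eta\to1$. In particular, $h^\top x>0$. The slack in a row $i\notin J$ is $(B_tx+\eta s)_i$, which tends to $(By+s)_i>0$.
\end{proof}

Six zeros satisfy these hypotheses.

\begin{proposition}
\label{prop:second}
For large $t$, the matrix $C_t$ has $23$ regular productions whose vectors satisfy $h^\top x>0$.
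\end{proposition}

\begin{proof}
In view of Lemma~\ref{lem:large}, we need six productions with bounded values. Write $Y:=\chi_K^B\,y_K$, which is a vector of polynomials.

\smallskip
\noindent\emph{The set $K=14$.}
Here $\chi_K^B=\mu^2-1000\mu+1000$ and
$$
Y_1=10\mu-20000,
\qquad
Y_4=20\mu-19990,
$$
$$
h^\top Y=210\mu-199890,
\qquad
v^\top Y=50(\mu-4001).
$$
The zero of $h^\top Y$ lies in $(951,952)$. There $\chi_K^B$, $Y_1$, and $Y_4$ are negative, so $y_1=11y_4>0$. It follows that
$$
(By+s)_2=319y_1-200y_4+21>0,
\qquad
v^\top y=160y_4>0.
$$
Case (a) of Lemma~\ref{lem:zeros} gives a production on $14$. At $\mu=4001$, we have $(y_1,y_4)=(10,30)/6001$. Hence $(By+s)_2>20$ and $h^\top y>0$. Case (b) gives a production on $134$.

\smallskip
\noindent\emph{The set $K=24$.}
Here $\chi_K^B=\mu(\mu+200)$ and
$$
Y_2=21\mu-4000,
\qquad
Y_4=20\mu+4000,
\qquad
v^\top Y=5(\mu-8000).
$$
At $\mu=8000$, we have $y_2=y_4=1/400$. Hence $(By+s)_1=5$ and $h^\top y>0$. Case (b) gives a production on $234$.

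\smallskip
\noindent\emph{The set $K=124$.}
Here $\chi_K^B=\mu(\mu-200)(\mu-600)$ and
\begin{align*}
Y_1&=10\mu^2-39000\mu,\\
Y_2&=21\mu^2-21810\mu-2361000,\\
Y_4&=20\mu^2-15990\mu+2361000,\\
h^\top Y&=231\mu^2-158700\mu+23610000,\\
v^\top Y&=5(31\mu^2-122820\mu-4722000).
\end{align*}
On the interval $(200,600)$, the polynomials $\chi_K^B$, $Y_1$, $Y_2$, $Y_4$, and $v^\top Y$ are negative. For $Y_4$, this follows from convexity and the endpoint values $-37000$ and $-33000$. Every point of this interval is thus admissible and satisfies $v^\top y>0$. The values of $h^\top Y$ at $200$, $300$, and $600$ are
$$
1110000,
\qquad
-3210000,
\qquad
11550000.
$$
Hence $h^\top Y$ has two simple zeros in the interval, and case (a) gives two productions on $124$.

Finally, $v^\top Y$ is negative at $3900$, so it has a simple zero larger than $3900$. On $(3900,\infty)$, the polynomials $\chi_K^B$, $Y_1$, $Y_2$, $Y_4$, and $h^\top Y$ are positive. Case (b) gives a production on $1234$.
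\end{proof}

The two matrices can now be coupled.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Fix $t$ so large that Propositions~\ref{prop:first} and~\ref{prop:second} apply. Lemma~\ref{lem:coupling}, with $P=B_t$, $Q=C_t$, $g=20t\,s$, and $f=h$, gives
$$
16+22+23=61
$$
regular productions for large $\theta$.
\end{proof}

\section{Fixed point index and the defect formula}
\label{sec:index}

\subsection{The sign of the local index}

Let $\Delta:=\{x\in\R_+^n:\one^\top x=1\}$. For $A\in\R^{n\times n}$, $\gamma>\|A\|_1$, and $x\in\Delta$, put
$$
\ell_A(x):=\gamma-\one^\top(\gamma x-Ax)_+,
\qquad
F_A(x):=\frac{(\gamma x-Ax)_+}{\gamma-\ell_A(x)},
$$
where $(\cdot)_+$ denotes the positive part. By \cite[Proposition~3.1]{Adly4}, $F_A$ is a well-defined self-map of $\Delta$. Its fixed points are the Pareto eigenvectors of $A$ lying in $\Delta$, and the eigenvalue of a fixed point $x$ is $\ell_A(x)$. The map $(A,x)\mapsto F_A(x)$ is continuous.

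We use the fixed point index on compact polyhedra and its standard properties \cite[Section~12]{GranasDugundji2003}. Since $\Delta$ is contractible, the total index of $F_A$ is $1$.

The local index will depend only on the position of the value among the real eigenvalues of its principal submatrix.

\begin{definition}
A simple real root $\lambda$ of $\chi_J^A$ is even if $(-1)^{|J|}(\chi_J^A)'(\lambda)>0$, and odd otherwise.
\end{definition}

For a principally simple matrix, the even roots are the second, fourth, \dots\ real roots in increasing order. It is shown in \cite[Theorem~3.2 and Lemma~3.4]{Adly4} that a regular production has index $\pm1$. The same calculation identifies the sign.

\begin{lemma}
\label{lem:sign}
The fixed point of a regular production $(J,\lambda)$ has index $1$ if $\lambda$ is an odd root of $\chi_J^A$, and index $-1$ if it is an even root.
\end{lemma}

\begin{proof}
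Let $x$ be the fixed point, and put $G:=\gamma\Id-A_J$ and $\rho:=\gamma-\lambda>0$. Since the slack is positive, $F_A$ maps a neighborhood of $x$ into the face of $\Delta$ indexed by $J$. By commutativity of the index, we may restrict $F_A$ to this face, which contains $x$ in its relative interior. Near $x$, the restriction is $z\mapsto Gz/(\one^\top Gz)$. Its derivative at $x$ is
$$
\Phi:\ z\longmapsto\rho^{-1}\bigl(Gz-(\one^\top Gz)x\bigr),
\qquad
z\in\R^J,\quad\one^\top z=0.
$$
Identify the tangent space with $\R^J/\R x$. Then $\Phi$ is the map induced by $G/\rho$. If $\mu$ runs over the other eigenvalues of $A_J$, with multiplicity, we get
$$
\det(\Id-\Phi)
=
\prod_\mu\frac{\mu-\lambda}{\rho}
=
(-\rho)^{1-|J|}(\chi_J^A)'(\lambda)\neq0.
$$
The index is the sign of this determinant.
\end{proof}

\subsection{The defect}

A support $J$ has at most $\lfloor|J|/2\rfloor$ even roots. We measure how far it is from producing that many.

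\begin{definition}
Let $A$ be principally simple, and let $\varepsilon_J(A)$ be the number of even roots of $\chi_J^A$ produced by $J$. The defect of $J$ and the defect of $A$ are
$$
\delta_J(A):=\Bigl\lfloor\frac{|J|}2\Bigr\rfloor-\varepsilon_J(A),
\qquad
\delta(A):=\sum_J\delta_J(A).
$$
\end{definition}

If $\chi_J^A$ has $r$ real roots, then $\lfloor|J|/2\rfloor=\lfloor r/2\rfloor+(|J|-r)/2$. Consequently,
\begin{equation}
\label{eq:defect}
\begin{aligned}
\delta_J(A)={}&\#\{\text{even roots of $\chi_J^A$ not produced by $J$}\}\\
&+\#\{\text{conjugate pairs of nonreal roots of $\chi_J^A$}\}.
\end{aligned}
\end{equation}
In particular, $\delta_J(A)\geq0$, and singletons have no defect.

The defect determines the size of the Pareto spectrum.

\begin{theorem}
\label{thm:formula}
Every principally simple matrix $A$ of order $n$ satisfies
$$
|\Pi(A)|=(n-1)2^{n-1}+1-2\delta(A).
$$
\end{theorem}

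\begin{proof}
The fixed points of $F_A$ correspond bijectively to the Pareto eigenvalues, and their indices add up to $1$. By Lemma~\ref{lem:sign}, there is exactly one more odd production than there are even productions. Hence
$$
|\Pi(A)|=1+2\sum_J\varepsilon_J(A).
$$
The sizes of all supports add up to $n2^{n-1}$, and $2^{n-1}$ supports have odd size. Thus $2\sum_J\lfloor|J|/2\rfloor=(n-1)2^{n-1}$, and the formula follows.
\end{proof}

\section{Local restrictions in orders three and four}
\label{sec:local}

Throughout this section, $A$ is principally simple and $d_i:=a_{ii}$. The numbers $d_i$ are distinct. Moreover, $a_{ij}\neq0$ for $i\neq j$, since otherwise $d_i$ would be an eigenvalue of $A_{ij}$.

Every principal submatrix $A_K$ is principally simple. Passing from $A$ to $A_K$ only removes slack conditions, so
\begin{equation}
\label{eq:restriction}
\delta_J(A_K)\leq\delta_J(A)
\qquad(J\subseteq K).
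\end{equation}

In order three, a zero defect constrains the row with the largest diagonal entry. The trace argument that ends the proof is the one of \cite[Lemma~4.13]{Adly4}.

\begin{lemma}
\label{lem:three}
Let $n=3$ and $d_1<d_2<d_3$. If $\delta(A)=0$, then $a_{31}a_{32}<0$.
\end{lemma}

\begin{proof}
Each pair $ij$, with $i<j$, has two real eigenvalues and produces the larger one. This value $\lambda$ exceeds $(d_i+d_j)/2$, and hence $d_i$. The equation $a_{ij}x_j=(\lambda-d_i)x_i$ gives $a_{ij}>0$. The slack of the pair $12$ shows that $a_{31}$ and $a_{32}$ are not both negative.

Suppose that both are positive. For $i=1,2$, we have $\chi_{i3}^A(d_i)=-a_{i3}a_{3i}<0$. The smaller eigenvalue of $A_{i3}$ is therefore less than $d_i$, and row $i$ shows that it has no positive eigenvector. Thus each of the supports $13$, $23$, and $3$ produces at most one value. By Theorem~\ref{thm:formula} applied to $A_{12}$, the supports $1$, $2$, and $12$ together produce at most three values. The same theorem gives $|\Pi(A)|=9$, so the full support produces all three eigenvalues of $A$.

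For each of them, the positive eigenvector satisfies
$$
(\lambda-d_3)x_3=a_{31}x_1+a_{32}x_2>0.
$$
The trace of $A$ then exceeds $3d_3$, which contradicts $d_1,d_2<d_3$.
\end{proof}

This condition cannot hold on all triples of a set of four indices.

\begin{proposition}
\label{prop:four}
Every set $K$ of four indices contains a support $J$ with $\delta_J(A)>0$.
\end{proposition}

\begin{proof}
Suppose otherwise, and choose $k\in K$ with $d_k$ maximal. By \eqref{eq:restriction}, Lemma~\ref{lem:three} applies to the three triples in $K$ that contain $k$. The three numbers $a_{ki}$, $i\in K\setminus\{k\}$, would then have pairwise opposite signs, which is impossible.
\end{proof}

A graph count turns this local statement into a global bound.

\begin{corollary}
\label{cor:defect-bound}
Every principally simple matrix of order $n$ satisfies $\delta(A)\geq\tau_n$.
\end{corollary}

\begin{proof}
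Choose a pair of indices inside each support with positive defect. These pairs form a graph with at most $\delta(A)$ edges. By Proposition~\ref{prop:four}, the complementary graph has no complete subgraph on four vertices. By Tur\'an's theorem, it has at most $n^2/3$ edges. Therefore
$$
\delta(A)\geq\binom n2-\frac{n^2}3=\frac{n(n-3)}6.
$$
\end{proof}

For $n=5$, this says that a single defective support is not enough: it would have to lie in all five sets of four indices.

\section{Passage to arbitrary matrices}
\label{sec:nonregular}

A perturbation may destroy Pareto eigenvalues that are not regular. The next theorem bounds the loss in terms of the defect.

\begin{theorem}
\label{thm:reduction}
For every $A\in\R^{n\times n}$, there is a principally simple matrix $M$ of order $n$ such that
$$
|\Pi(A)|\leq(n-1)2^{n-1}+1-\delta(M)-\min\{\delta(M),2\}.
$$
\end{theorem}

\subsection{Regularizing two values}

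Any two values can be protected from destruction. The construction is that of \cite[Appendix~A]{Adly4} for independent vectors; we give it in arbitrary order.

\begin{lemma}
\label{lem:regularization}
Let $\lambda_1,\ldots,\lambda_k$ be distinct elements of $\Pi(A)$, with $k\leq2$, and let $r>0$. Every neighborhood of $A$ contains a principally simple matrix having a Pareto eigenvalue within distance $r$ of each $\lambda_i$.
\end{lemma}

\begin{proof}
Let $J_i$ produce $\lambda_i$ through $x_i\in\R^n$. Since $\lambda_i=x_i^\top Ax_i/x_i^\top x_i$, two of these vectors cannot be proportional. Choose vectors $z_i$ with $z_i^\top x_i=1$ and $z_i^\top x_j=0$ for $j\neq i$. Let $w_i$ be the indicator vector of $J_i^{\mathrm c}$. Fix a small $\epsilon>0$, and put
$$
A':=A+\sum_{i=1}^k(\epsilon w_i+\epsilon_ix_i)z_i^\top.
$$
Then $A'x_i=Ax_i+\epsilon w_i+\epsilon_ix_i$. Hence $J_i$ produces $\lambda_i+\epsilon_i$ for $A'$, with positive slack.

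The map induced by $A'_{J_i}$ on $\R^{J_i}/\R x_i$ does not depend on $\epsilon_i$. Its characteristic polynomial, evaluated at $\lambda_i+\epsilon_i$, is thus a polynomial in $(\epsilon_1,\ldots,\epsilon_k)$ that is monic in $\epsilon_i$. Choose small parameters at which none of these $k$ polynomials vanishes. The $k$ productions are then regular, and Proposition~\ref{prop:basic} completes the proof.
\end{proof}

\subsection{Counting the lost values}

We localize the fixed point index near each value, as in \cite[Section~6]{Adly4}, and compare the lost values with the defect.

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Choose $r>0$ so small that the closed discs $\Omega_\lambda\subset\mathbb C$ of radius $r$ centred at the points $\lambda\in\Pi(A)$ are disjoint and contain no eigenvalue of a principal submatrix of $A$ other than their centres. Fix $\gamma>\|A\|_1$ and put
$$
U_\lambda:=\{x\in\Delta:|\ell_A(x)-\lambda|<r/2\}.
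$$
These sets are open in $\Delta$, have disjoint closures, and cover the fixed points of $F_A$. By compactness and continuity, there is an open ball $\mathcal N$ centred at $A$ such that every $M\in\mathcal N$ has the following properties:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|M\|_1<\gamma$, and $|\ell_M-\ell_A|<r/2$ on $\Delta$;
\item every fixed point of $F_M$ belongs to some $U_\lambda$;
\item no $\chi_J^M$ vanishes on the boundary of a disc $\Omega_\lambda$.
\end{enumerate}
Thus the fixed points of $F_M$ in $U_\lambda$ are exactly those whose value lies in $\Omega_\lambda$. By homotopy invariance,
$$
\nu_\lambda:=\ind(F_M,U_\lambda)
$$
does not depend on $M\in\mathcal N$. The number of roots of $\chi_J^M$ in $\Omega_\lambda$ does not depend on $M$ either.

For principally simple $M\in\mathcal N$, let $p_\lambda(M)$ be the number of its Pareto eigenvalues in $\Omega_\lambda$. By Lemma~\ref{lem:sign}, $\nu_\lambda$ is the number of odd productions minus the number of even productions in this disc. Put
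$$
Z:=\{\lambda\in\Pi(A):\nu_\lambda=0\}.
$$
Then $p_\lambda(M)\geq1$ for $\lambda\notin Z$, while $p_\lambda(M)$ is even for $\lambda\in Z$. Call $\lambda$ lost if $p_\lambda(M)=0$, and let $m(M)$ be the number of lost values. We claim that
\begin{equation}
\label{eq:lost}
m(M)\leq\delta(M).
\end{equation}

Let $\lambda$ be lost, so that $\nu_\lambda=0$. Lemma~\ref{lem:regularization} gives a principally simple $M'\in\mathcal N$ with $p_\lambda(M')>0$. Since $\nu_\lambda=0$, some $\chi_J^{M'}$ has an even root in $\Omega_\lambda$. If $\chi_J^M$ has at least two roots in this disc, they include either a nonreal conjugate pair or two consecutive real roots, one of which is even. Otherwise, the disc contains exactly one root all along the segment from $M'$ to $M$. This root stays real and simple, so the derivative at the root keeps its sign, and the root is still even at $M$.

In all cases, $\Omega_\lambda$ contains a nonreal pair or an even root of $\chi_J^M$. Such a root is not produced, because $p_\lambda(M)=0$. By \eqref{eq:defect}, the disc contributes at least one to $\delta(M)$. The discs are disjoint, and \eqref{eq:lost} follows.

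Now select $k:=\min\{|Z|,2\}$ elements of $Z$. By Lemma~\ref{lem:regularization}, there is a principally simple $M\in\mathcal N$ for which none of them is lost. Each of their discs contains at least two Pareto eigenvalues of $M$. Therefore
$$
|\Pi(M)|\geq|\Pi(A)|-m(M)+k.
$$
If $|Z|\leq2$, no value is lost, and $|\Pi(A)|\leq|\Pi(M)|$. If $|Z|>2$, then \eqref{eq:lost} gives
$$
|\Pi(A)|\leq|\Pi(M)|+\delta(M)-2.
$$
In both cases, Theorem~\ref{thm:formula} applied to $M$ yields the stated inequality.
\end{proof}

\section{Proofs of the main theorems}
\label{sec:proof-main}

It remains to assemble the reduction, the bound on the defect, and the example.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $A\in\R^{n\times n}$, and let $M$ be given by Theorem~\ref{thm:reduction}. Corollary~\ref{cor:defect-bound} gives $\delta(M)\geq\tau_n$. Since $\delta+\min\{\delta,2\}$ increases with $\delta$,
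$$
|\Pi(A)|\leq(n-1)2^{n-1}+1-\tau_n-\min\{\tau_n,2\}.
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\tau_5=2$, so Theorem~\ref{thm:general} gives
$$
c_5\leq64+1-2-2=61.
$$
Theorem~\ref{thm:example} and Corollary~\ref{cor:count} give a principally simple matrix of order $5$ with at least $61$ Pareto eigenvalues. Hence $c_5=61$.
\end{proof}

The proof also describes some extremal matrices.

\begin{remark}
The matrices obtained from Corollary~\ref{cor:count} have only regular productions. Thus the regular capacity $c_5^{\mathrm{reg}}$ of \cite{BaillonSeeger2020} also equals $61$. By Proposition~\ref{prop:basic}(iii), the maximum is attained on a nonempty open set. It is therefore attained by a rational matrix and, after scaling, by an integer matrix. In our example, the supports of sizes $1,\ldots,5$ produce $3$, $13$, $24$, $16$, and $5$ values, respectively. The two supports with positive defect are $13$ and $245$.
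\end{remark}

\section{Conclusion and outlook}
\label{sec:conclusion}

We have determined the Pareto capacity of order five:
$$
c_5=c_5^{\mathrm{reg}}=61.
$$
The lower bound comes from coupling two matrices of order four along a hyperplane. The upper bound comes from the defect formula and from one sign condition in order three. The same argument gives the exact upper bound in each smaller order.

We do not know whether Theorem~\ref{thm:general} is sharp for any $n\geq6$. In order six, it gives $c_6\leq156$, and Theorem~\ref{thm:formula} with Corollary~\ref{cor:defect-bound} gives at most $155$ values for a principally simple matrix. By Proposition~\ref{prop:four}, such a matrix can have $155$ values only if its defect is carried by three disjoint pairs. Deciding whether this configuration exists is the natural next question.

\begin{thebibliography}{99}

\bibitem{Adly3}
S.~Adly, Support profiles of full-capacity Pareto spectra of order three, arXiv:2607.23320 (2026).

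\bibitem{Adly4}
S.~Adly, The maximum number of Pareto eigenvalues of a real matrix of order four is 23, arXiv:2607.29580 (2026).

\bibitem{AdlyRammal2013}
S.~Adly and H.~Rammal, A new method for solving Pareto eigenvalue complementarity problems, \emph{Comput. Optim. Appl.} 55 (2013), 703--731.

\bibitem{AdlySeeger2011}
S.~Adly and A.~Seeger, A nonsmooth algorithm for cone-constrained eigenvalue problems, \emph{Comput. Optim. Appl.} 49 (2011), 299--318.

\bibitem{BaillonSeeger2020}
J.-B.~Baillon and A.~Seeger, New results on Pareto spectra, \emph{Linear Algebra Appl.} 588 (2020), 338--363.

\bibitem{BaillonSeeger2021}
J.-B.~Baillon and A.~Seeger, On the maximal number of Pareto eigenvalues in a matrix of given order, \emph{Linear Multilinear Algebra} 69 (2021).

\bibitem{CottlePangStone1992}
R.~W.~Cottle, J.-S.~Pang, and R.~E.~Stone, \emph{The Linear Complementarity Problem}, Academic Press, 1992.

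\bibitem{GranasDugundji2003}
A.~Granas and J.~Dugundji, \emph{Fixed Point Theory}, Springer, 2003.

\bibitem{Kielstra2023}
Kielstra, doctoral thesis, 2023, Definition~3.5.1, as cited in \cite{Adly4}.

\bibitem{Seeger1999}
A.~Seeger, Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions, \emph{Linear Algebra Appl.} 292 (1999), 1--14.

\bibitem{SeegerVicente2011}
A.~Seeger and J.~Vicente-P\'erez, On cardinality of Pareto spectra, \emph{Electron. J. Linear Algebra} 22 (2011), 758--766.

\end{thebibliography}

\end{document}
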